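# A SHORT DERIVATION OF THE PONTRYAGIN ERROR ESTIMATE FOR OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlsson, Sandberg and Szepessy bound the error in the optimal value of an approximate design problem by the difference of two Hamiltonians along a single path, plus a projection error. Their proof uses the Hamilton-Jacobi equation and, for non differentiable value functions, viscosity solutions and semiconcavity in state and time. We obtain the estimate without these tools, from one needle variation and Lebesgue's theorem on monotone functions. The argument assumes continuous flows for constant controls and value functions that are locally Lipschitz in the state, in the dual norm. It applies to every measurable choice of supergradients. For finite element problems with Lipschitz data and bounded controls we verify the assumptions, and we construct supergradients when the data also have Lipschitz derivatives. The stationary estimate follows under the original long time hypothesis, provided the terminal cost is negligible for large times. This proviso cannot be omitted.

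**Contents**

1. Introduction to the Error Estimate
2. Needle Variations and Approximation Errors
   - 2.1. Derivation of the Action Inequality
   - 2.2. Derivation of the Error Bounds
   - 2.3. Differentiable and Semiconcave Value Functions
3. Finite Element Designs
   - 3.1. Lipschitz Data
   - 3.2. Smooth Data
   - 3.3. Regularized Hamiltonians

References

## 1. Introduction to the Error Estimate

A computed optimal design solves a discretized, and usually regularized, version of the intended problem. Since design problems are often ill posed, the computed state may be far from the exact one even when the two optimal values are close. It is therefore useful to estimate the error in the value without comparing the states. Carlsson, Sandberg and Szepessy give such an estimate in [3, Theorem 2.1 and (18)]. They embed the design problem in a time dependent control problem and bound the error, from above and below, by the difference of the exact and approximate Hamiltonians along one path.

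Their method, which builds on [12] and [10], differentiates the value function of one problem along an optimal path of the other. This produces a partial time derivative, which the Hamilton-Jacobi equation then eliminates. For non differentiable value functions the first step relies on semiconcavity in state and time, and the second on viscosity solutions, cf. [2]. The closest detailed proof known to us is Sandberg's [10, Theorem 3.1], for a controlled Ginzburg-Landau equation. It uses backward difference quotients and admits every measurable supergradient, but it needs both of these theories. The time discretization estimates in [11] and [7] use semiconcavity or smoothness of the value function, and the performance bounds in [6] use a generalized chain rule in state and time.

The purpose of this note is to show that the partial time derivative need never be introduced. We leave the given path slightly before time $t$, apply a constant control, and compare with the path at time $t$ itself. Only an increment of the value function in the state then occurs. This comparison also shows that the value along the path is monotone, up to an absolutely continuous term, and the integral inequality for monotone functions has the direction we need. Thus the Hamilton-Jacobi equation, the generalized chain rule and all regularity in time drop out. The differentiable and non differentiable cases become one case, and both error bounds follow from one inequality.

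The ingredients are classical. Needle variations go back to [8], and testing with constant controls is the usual way to obtain one half of the Hamilton-Jacobi equation. Generalized gradients of value functions along paths are studied in [4], [1] and [13]. Our inequality is a Hamiltonian form of domination by the action, cf. [5]. The comparison paths and the use of the $L^2$ projection are taken from [3]. Our contribution is the shorter route.

Section 2 proves the estimate in a Hilbert space, assuming continuous flows for constant controls and a Lipschitz condition on the value functions in the state. Section 3 verifies these assumptions and constructs the supergradients for finite element problems, which is the setting in which [3] justifies its derivation. As in [3], the regularity of the value function for the undiscretized conductor problem is not established. Equation and section numbers in [3] refer to its preprint version.

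## 2. Needle Variations and Approximation Errors

Let $V$ be a separable Hilbert space, continuously embedded in $L^2(\Omega)$, with dual $V^*$. The norms are $\|\cdot\|$ and $\|\cdot\|_*$. The pairing $\langle\cdot,\cdot\rangle$ extends the $L^2$ inner product, so that $V$ is a dense subspace of $V^*$. Let $\bar V\subset V$ be finite dimensional, and define the $L^2$ projection $P:V^*\to\bar V$ by $\langle w,Pv\rangle=\langle w,v\rangle$ for $w\in\bar V$.

The exact problem has a control set $\mathcal A$, a flux $f:V\times\mathcal A\to V^*$ and a running cost $h:V\times\mathcal A\to\mathbb R$. The approximate problem has corresponding data $\bar{\mathcal A}$, $\bar f:\bar V\times\bar{\mathcal A}\to\bar V$ and $\bar h$. The design error is

$$E:=\bar c-c,\qquad c:=\inf\{h(\varphi,\sigma)\mid f(\varphi,\sigma)=0\},\qquad \bar c:=\inf\{\bar h(\bar\varphi,\bar\sigma)\mid \bar f(\bar\varphi,\bar\sigma)=0\},$$

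and the Hamiltonians, defined on $V\times V$ and $V\times\bar V$, are

$$H(\lambda,\varphi):=\inf_{a\in\mathcal A}\{\langle\lambda,f(\varphi,a)\rangle+h(\varphi,a)\},\qquad \bar H(\lambda,\bar\varphi):=\inf_{a\in\bar{\mathcal A}}\{\langle\lambda,\bar f(\bar\varphi,a)\rangle+\bar h(\bar\varphi,a)\}.\tag{1}$$

**Example 2.1** (Conductor). *In the model problem of [3], $V$ is a space of $H^1$ functions with mean zero, the control is a conductivity $\sigma:\Omega\to\{\sigma_-,\sigma_+\}$, and*

$$\langle v,f(\varphi,\sigma)\rangle=\int_{\partial\Omega}jv\,ds-\int_\Omega\sigma\nabla\varphi\cdot\nabla v\,dx,\qquad h(\varphi,\sigma)=\int_{\partial\Omega}j\varphi\,ds+\eta\int_\Omega\sigma\,dx,$$

*for a given surface current $j$ and a constant $\eta$.*

A path $\varphi:[\tau,T]\to V$ and a measurable control $\sigma:[\tau,T]\to\mathcal A$ are *admissible* if $f(\varphi_t,\sigma_t)$ and $h(\varphi_t,\sigma_t)$ are integrable and $\varphi_t=\varphi_\tau+\int_\tau^tf(\varphi_s,\sigma_s)\,ds$ in $V^*$. Given a terminal cost $g:V\to\mathbb R$, set

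$$u(y,\tau):=\inf\Big\{\int_\tau^Th(\varphi_t,\sigma_t)\,dt+g(\varphi_T)\ \Big|\ (\varphi,\sigma)\text{ admissible},\ \varphi_\tau=y\Big\},$$

and define $\bar u$ likewise from $\bar f,\bar h,g$. All these infima are assumed finite. For a common initial value $\varphi_0=\bar\varphi_0\in\bar V$, the time dependent error is

$$\tilde E:=\bar u(\varphi_0,0)-u(\varphi_0,0).$$

We make two assumptions on the exact problem, and the same two on the approximate problem, with $\bar V$ in place of $V$ and $V^*$.

**(A)** For each $a\in\mathcal A$, the functions $f(\cdot,a)$ and $h(\cdot,a)$ are continuous. For initial values $y$ in any compact subset of $V$, the state equation with $\sigma\equiv a$ has solutions $S_ry$ on a common interval $0\le r\le r_0$, with $r_0>0$, and $(r,y)\mapsto S_ry\in V$ is continuous.

**(B)** On each ball of $V$ we have $|u(y,t)-u(z,t)|\le K\|y-z\|_*$, with $K$ independent of $t\in[0,T]$.

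The constant $K$ will not appear in the error estimate. Supergradients are taken in the state only:

$$D^+_\varphi u(y,t):=\Big\{p\in V\ \Big|\ \limsup_{\varepsilon\downarrow0}\frac{u(y+\varepsilon v,t)-u(y,t)}{\varepsilon}\le\langle p,v\rangle\ \text{ for all }v\in V\Big\}.\tag{2}$$

By (B), such a $p$ satisfies $\langle p,v\rangle\ge-K\|v\|_*$ for all $v\in V$, so $\|p\|\le K$. A *dual path* of $u$ along $x:[0,T]\to V$ is a measurable function $p$ with $p_t\in D^+_\varphi u(x_t,t)$ for almost every $t$. Dual paths of $\bar u$ take their values in $\bar V$.

### 2.1. Derivation of the Action Inequality

Let $x:[0,T]\to V$ be any absolutely continuous path, let $p$ be a dual path of $u$ along $x$, and put $w(t):=u(x_t,t)$.

Fix $a\in\mathcal A$ and $0<\varepsilon\le\min(t,r_0)$. Start from $x_{t-\varepsilon}$ at time $t-\varepsilon$ and use the constant control $a$ until time $t$, so that the states are $y_r:=S_rx_{t-\varepsilon}$, $0\le r\le\varepsilon$. Any admissible pair starting from $(y_\varepsilon,t)$ may be appended. Hence

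$$w(t-\varepsilon)-w(t)\le\int_0^\varepsilon h(y_r,a)\,dr+u(y_\varepsilon,t)-u(x_t,t),\tag{3}$$

where

$$y_\varepsilon-x_t=\int_0^\varepsilon f(y_r,a)\,dr-\int_{t-\varepsilon}^t x'_s\,ds.\tag{4}$$

We use (3) twice.

First, the points $S_rx_s$, for $r\in[0,r_0]$ and $s\in[0,T]$, form a compact set. On it $\|f(\cdot,a)\|_*$ and $|h(\cdot,a)|$ have a bound $M$. By (B) and (4), the right hand side of (3) is at most $\int_{t-\varepsilon}^tm_s\,ds$, where $m_s:=M+KM+K\|x'_s\|_*$. Therefore $W(t):=w(t)+\int_0^tm_s\,ds$ is nondecreasing. Lebesgue's theorem [9, Chapter 5] states that a nondecreasing function $W:[0,T]\to\mathbb R$ is differentiable almost everywhere, with $\int_0^TW'\,dt\le W(T)-W(0)$. Thus $w'$ exists almost everywhere, is integrable, and satisfies

$$w(0)\le w(T)-\int_0^Tw'(t)\,dt.\tag{5}$$

Second, take $t\in(0,T)$ such that $w'(t)$ and $x'_t$ exist and $p_t\in D^+_\varphi u(x_t,t)$. These conditions hold almost everywhere and do not involve $a$. By (4) and (A),

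$$\frac{y_\varepsilon-x_t}{\varepsilon}\to v_0:=f(x_t,a)-x'_t\quad\text{in }V^*\text{ as }\varepsilon\downarrow0.$$

For $v\in V$ and small $\varepsilon$, (B) gives $u(y_\varepsilon,t)\le u(x_t+\varepsilon v,t)+K\|y_\varepsilon-x_t-\varepsilon v\|_*$. Divide (3) by $\varepsilon$ and use (2) to obtain

$$-w'(t)\le h(x_t,a)+\langle p_t,v\rangle+K\|v_0-v\|_*.$$

Let $v\to v_0$ in $V^*$ and then take the infimum over $a$:

$$-w'(t)\le H(p_t,x_t)-\langle p_t,x'_t\rangle.\tag{6}$$

The right hand side is measurable, because $H$ is an infimum of continuous functions. It is integrable, because (6) bounds it from below and any fixed $a$ in (1) bounds it from above. Inserting (6) in (5), with $w(T)=g(x_T)$, proves

**Lemma 2.1** (Action inequality). *Assume (A) and (B). For every absolutely continuous $x:[0,T]\to V$ and every dual path $p$ of $u$ along $x$,*

$$u(x_0,0)\le g(x_T)+\int_0^T\big(H(p_t,x_t)-\langle p_t,x'_t\rangle\big)\,dt.\tag{7}$$

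### 2.2. Derivation of the Error Bounds

Let $(\varphi,\sigma)$ and $(\bar\varphi,\bar\sigma)$ be admissible pairs starting from $(\varphi_0,0)$, with costs within $\kappa\ge0$ of the respective infima. For minimizers $\kappa=0$. Let $p$ be a dual path of $u$ along $\bar\varphi$, and let $\bar p$ be a dual path of $\bar u$ along $P\varphi$. Both $\bar\varphi$ and $P\varphi$ are absolutely continuous in $\bar V$.

Apply (7) with $x=\bar\varphi$. By (1) we have $-\langle p_t,\bar\varphi'_t\rangle\le\bar h(\bar\varphi_t,\bar\sigma_t)-\bar H(p_t,\bar\varphi_t)$, so

$$u(\varphi_0,0)\le\bar u(\varphi_0,0)+\kappa+\int_0^T(H-\bar H)(p_t,\bar\varphi_t)\,dt.\tag{8}$$

Next apply (7) to the approximate problem, with $x=P\varphi$. Since $\bar p_t\in\bar V$,

$$-\langle\bar p_t,(P\varphi)'_t\rangle=-\langle\bar p_t,f(\varphi_t,\sigma_t)\rangle\le h(\varphi_t,\sigma_t)-H(\bar p_t,\varphi_t),$$

so

$$\bar u(\varphi_0,0)\le u(\varphi_0,0)+\kappa+g(P\varphi_T)-g(\varphi_T)+\int_0^T\big(\bar H(\bar p_t,P\varphi_t)-H(\bar p_t,\varphi_t)\big)\,dt.\tag{9}$$

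The integrals in (8) and (9) are well defined, since their integrands have integrable lower bounds. If $g$ and $H(\bar p_t,\cdot)$ have Lipschitz constant $C$ in $V$, then replacing $\varphi$ by $P\varphi$ in (9) changes the right hand side by at most

$$\tilde E_P:=C(1+T)\sup_{0\le t\le T}\|\varphi_t-P\varphi_t\|.\tag{10}$$

It remains to pass to the stationary problem. Let $u^0$ and $\bar u^0$ be the value functions with zero terminal cost. The long time hypothesis [3, (19)] is

$$u^0(\varphi_0,0)/T\to c,\qquad\bar u^0(\varphi_0,0)/T\to\bar c\qquad\text{as }T\to\infty.\tag{11}$$

Call $g$ *negligible* if each of the problems defining $u,u^0,\bar u,\bar u^0$ at $(\varphi_0,0)$ has paths that are optimal up to $o(T)$ and at whose end points $g=o(T)$. This holds if $g$ is bounded, or if $g$ is Lipschitz and such paths stay bounded. Using a nearly optimal path for $u^0$ as a competitor for $u$, and conversely, gives $(u-u^0)(\varphi_0,0)=o(T)$. The same holds for $\bar u-\bar u^0$, so (11) yields $\tilde E/T\to E$. Together with (8)–(10), this proves

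**Theorem 2.1.** *Assume (A) and (B) for both problems. Let $\varphi$ and $\bar\varphi$ start from $\varphi_0\in\bar V$ and be optimal up to $\kappa\ge0$. Let $p$ be any dual path of $u$ along $\bar\varphi$, and $\bar p$ any dual path of $\bar u$ along $P\varphi$. Let $g$ and the functions $H(\bar p_t,\cdot)$ have Lipschitz constant $C$ in $V$, on a set containing $\varphi$ and $P\varphi$. Then*

$$\int_0^T(\bar H-H)(p_t,\bar\varphi_t)\,dt-\kappa\ \le\ \tilde E\ \le\ \int_0^T(\bar H-H)(\bar p_t,P\varphi_t)\,dt+\tilde E_P+\kappa.\tag{12}$$

*If (11) holds and $g$ is negligible, then*

$$\liminf_{T\to\infty}\frac{\tilde E}{T}=E=\limsup_{T\to\infty}\frac{\tilde E}{T}.\tag{13}$$

Each bound in (12) evaluates the two Hamiltonians at the same arguments. Neither involves $\varphi-\bar\varphi$ or $p-\bar p$.

**Remark 2.1** (Terminal costs). *Negligibility is tacit in [3], where the conductor example has $g=0$ and the terminal cost is disregarded for large $T$. Lipschitz continuity of $g$ cannot replace it. Take $V=\bar V=\mathbb R$, $f=\sigma\in[-1,1]$, $\bar f=0$, $h=\bar h=0$ and $g(\varphi)=\varphi$. Then $h$, $g$ and $H=-|\lambda|$ are Lipschitz and (11) holds, but $E=0$ and $\tilde E=T$.*

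*If the approximate problem has its own terminal cost $\bar g$, the same derivation adds $(\bar g-g)(\bar\varphi_T)$ to the left hand side of (12) and $(\bar g-g)(P\varphi_T)$ to the right hand side.*

### 2.3. Differentiable and Semiconcave Value Functions

The estimate is derived twice in [3], and both versions are contained in the above.

In [3, Section 2.1] the value functions are Gateaux differentiable. Then (2) consists of the derivative, and (12) is [3, (18)], with $p_t=\partial u(\bar\varphi_t,t)$ and $\bar p_t=\partial\bar u(P\varphi_t,t)$. That section takes the Hamilton-Jacobi equation and the chain rule as given. If they are granted, (A) and (B) are unnecessary: (5) and (6) are then identities, and Section 2.2 applies unchanged.

In [3, Section 2.2] the space $V$ is finite dimensional, the data are Lipschitz, and the value functions are continuous and semiconcave in state and time. Thus (A) and (B) hold. The estimate is asserted there for some choice $(p_t,q_t)$ in the superdifferential with respect to $(\varphi,t)$, although $q_t$ does not occur in it. Restricting to increments with $t$ fixed shows that $p_t$ belongs to (2). Hence (12) holds for every measurable choice of this kind.

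## 3. Finite Element Designs

We now derive the assumptions, and the existence of dual paths, directly from the data. Let $V$ be finite dimensional, so that $V^*=V$, and write $|\cdot|$ for the $L^2$ norm. Everything below applies equally to $\bar V$. The constants $L$ may change from line to line and may depend on $T$ and on the mesh. They do not enter (12).

### 3.1. Lipschitz Data

Assume that

**(L)** $f$ and $h$ are measurable in $\sigma$, $|f(\varphi,\sigma)|\le L(1+|\varphi|)$, and on bounded sets $f,h,g$ are bounded and Lipschitz in $\varphi$, uniformly in $\sigma$.

Every measurable control then determines a unique path from every initial point, and (A) holds. By Grönwall's inequality, paths starting in a given ball stay in a larger ball, and two such paths with the same control and initial values $y,z$ differ by at most $L|y-z|$. Their costs therefore differ by at most $K|y-z|$, uniformly in the control and the initial time. Taking infima gives (B).

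**Remark 3.1** (No supergradients). *Under (L) alone, the set (2) may be empty along a given absolutely continuous path $x$. The familiar remedy is to move the path. The function $u(x_t+y,t)$ is locally Lipschitz in $y$, and it is measurable in $t$ by the monotonicity in Section 2.1. By the theorems of Rademacher and Fubini, $p_t:=\partial u(x_t+y,t)$ is a dual path along $x+y$ for almost every $y\in V$. Apply (7) to $x+y$. Since $u$, $g$ and $H(p_t,\cdot)$ are Lipschitz on bounded sets, uniformly in $t$ and $|y|\le1$, (7) holds for $x$ and this $p$ with an error $\mathcal O(|y|)$. Thus, if both problems satisfy (L), then (12) holds with classical gradients along almost all small translates $\bar\varphi+y$ and $P\varphi+\bar y$, with $\kappa$ increased by the arbitrarily small amount $\mathcal O(|y|+|\bar y|)$.*

### 3.2. Smooth Data

Write $\Delta_zF(y):=F(y+z)+F(y-z)-2F(y)$. Assume in addition that on bounded sets, uniformly in $\sigma$,

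$$|\Delta_zf|\le L|z|^2,\qquad\Delta_zh\le L|z|^2,\qquad\Delta_zg\le L|z|^2.\tag{14}$$

This holds when the data have Lipschitz derivatives in $\varphi$, uniformly in $\sigma$. We need only the fixed time part of the usual second difference argument, cf. [2], so controls on different time intervals are never compared.

Let $\varphi^\pm$ and $\varphi$ start from $y\pm z$ and $y$ at time $t$, with the same control. Put $\mu:=(\varphi^++\varphi^-)/2$ and $e:=(\varphi^+-\varphi^-)/2$. Then $|e|\le L|z|$ and

$$(\mu-\varphi)'=\tfrac12\Delta_ef(\mu)+f(\mu)-f(\varphi),\qquad(\mu-\varphi)_t=0,$$

so Grönwall's inequality gives $|\mu-\varphi|\le L|z|^2$. For $F=h$ and $F=g$ it follows that

$$F(\varphi^+)+F(\varphi^-)-2F(\varphi)=\Delta_eF(\mu)+2\big(F(\mu)-F(\varphi)\big)\le L|z|^2.$$

Letting the control run through a minimizing sequence for $u(y,t)$, we obtain $\Delta_zu(y,t)\le L|z|^2$. Hence on each ball $u(\cdot,t)-L|\cdot|^2$ is concave, for some $L$ independent of $t$.

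Now let $x$ be an absolutely continuous path. The directional derivative

$$d_t(v):=\lim_{\varepsilon\downarrow0}\frac{u(x_t+\varepsilon v,t)-u(x_t,t)}{\varepsilon}$$

exists and is concave, positively homogeneous and Lipschitz in $v$. It is measurable in $t$, as in Remark 3.1. At each point $v$ where $d_t$ is differentiable, hence for almost every $v$,

$$d_t(z)\le d_t(v+z)-d_t(v)\le\langle\nabla d_t(v),z\rangle\qquad\text{for all }z\in V.$$

Let $p_t$ be the mean of $\nabla d_t$ over the unit ball, which is the classical Steiner point construction. Averaging the last inequality gives $p_t\in D^+_\varphi u(x_t,t)$, and $p$ is measurable by Fubini's theorem. We have shown

**Proposition 3.1.** *In finite dimension, (L) implies (A) and (B). If also (14) holds, then $u$ has a dual path along every absolutely continuous path.*

When $u$ is semiconcave in both variables, the same mean, taken in $V\times\mathbb R$, gives a measurable pair $(p_t,q_t)$ as in Section 2.3.

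### 3.3. Regularized Hamiltonians

On a finite element space, the data of Example 2.1 are affine in $\varphi$ with coefficients bounded uniformly in $\sigma$, so (L) and (14) hold. The regularization in [3] replaces the function $\mathfrak h(v):=\min(\sigma_-v,\sigma_+v)$ in

$$H(\lambda,\varphi)=\int_\Omega\mathfrak h(\eta-\nabla\varphi\cdot\nabla\lambda)\,dx+\int_{\partial\Omega}j(\varphi+\lambda)\,ds$$

by a concave $C^2$ function $\mathfrak h_\delta$ with $\mathfrak h_\delta-\mathfrak h$ bounded. The function $r_\delta(s):=\sup_v\{\mathfrak h_\delta(v)-sv\}$ is then bounded on $[\sigma_-,\sigma_+]$, and

$$\mathfrak h_\delta(v)=\min_{\sigma_-\le s\le\sigma_+}\{sv+r_\delta(s)\},$$

with the minimum at $s=\mathfrak h_\delta'(v)$. The regularized Hamiltonian is therefore of the form (1), with the same flux, controls $\sigma:\Omega\to[\sigma_-,\sigma_+]$ and running cost $h+\int_\Omega r_\delta(\sigma)\,dx$. These data again satisfy (L) and (14). Consequently (12) holds for the combined discretization and regularization error between any two finite element spaces $\bar V\subset V$, with no further assumption.

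**Remark 3.2** (Legendre form). *In [3, Section 2.3] a general $C^2$ Hamiltonian $\bar H$, concave in $\lambda$ and with $\bar H(\lambda,\cdot)=\bar H(P\lambda,\cdot)$, is represented with the velocity $l$ as control and the possibly infinite running cost $\sup_{\lambda\in\bar V}\{\bar H(\lambda,\bar\varphi)-\langle\lambda,l\rangle\}$. Theorem 2.1 also holds for this value function whenever it satisfies (B). In (3), replace the constant controls by the fields $\partial_1\bar H(a,\cdot)$, $a\in\bar V$, as in [11]. By concavity their running costs are $\bar H(a,\cdot)-\langle a,\partial_1\bar H(a,\cdot)\rangle$. These fields and costs satisfy (A), and the infimum over $a$ in the derivation of (6) is $\bar H$, because a differentiable concave function is the infimum of its tangent planes.*
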